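\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\begin{document}

\title{Ex-Ante Envy Freeness with Few Waived Items\\ in Fair Division with Monotone Goods or Bads}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Ex-Ante Envy Freeness with Few Waived Items}
\institute{}
\maketitle

\begin{abstract}
We divide $m$ indivisible items among $n$ agents whose valuations are all monotone (goods) or all anti-monotone (bads), and need not be additive. For bads, Aleksandrov (2018) computes in $O(mn^3)$ time an allocation whose envy is at most the largest marginal cost $\alpha$. We keep this bound and remove \emph{all} envy in expectation, at the price of waiving fewer than $n$ bads. Our lottery draws a complete allocation that is envy free up to some bad (1EF), and then waives at most $n-1$ bads. The envy is at most $\alpha$ before and after the waivers. After them, each agent finds that her bundle stochastically dominates that of every other agent. The same holds for goods, where the allocation is envy free up to some good (EF1) both before and after the waivers. The lottery is computed deterministically with $O(n^4\log^2 m)$ value queries, in time polynomial in $n$ and $\log m$. For bads, the number of waivers is optimal up to a lower-order term. Even with submodular costs, such a lottery may need a waiver for every $n\geq 3$, and $n-3\sqrt n$ waivers for all large $n$.
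\end{abstract}

\section{Introduction}

A group of agents has to share out some indivisible items. These may be \emph{goods}, such as the contents of an estate, or \emph{bads}, such as night shifts. In either case, the value of an item often depends on what comes with it. Two shifts in one week may be much worse than twice one shift. We therefore assume only that a further good never hurts and that a further bad never helps.

Envy cannot always be avoided with indivisible items, but it can be kept small. Lipton et al.\ \cite{lipton} allocate goods so that no envy exceeds the largest marginal value $\alpha$ of an item. Aleksandrov \cite[Theorem 5]{aleksandrov} carries this over to anti-monotone valuations for bads. His \emph{Lipton-- algorithm} achieves envy at most $\alpha$ in $O(mn^3)$ time. Allocations that are envy free up to some good (EF1) or some bad (1EF) also exist in these models \cite{bhaskar,lipton}.

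These guarantees allow the same agent to be the envious one every time. The usual remedy is a lottery that is envy free in expectation (\emph{ex ante}) and almost envy free in every outcome (\emph{ex post}). Such lotteries exist for additive valuations \cite{azizfreeman}. For subadditive or general monotone valuations, the ex-ante guarantees that we know of lose a factor of two \cite{feldman,kavitha}.

We strengthen Aleksandrov's theorem in this direction. For arbitrary anti-monotone valuations, we give a lottery that draws a complete 1EF allocation and then \emph{waives} at most $n-1$ bads, at most one for each agent. The envy is at most $\alpha$ before and after the waivers, and after them the lottery is \emph{exactly} envy free ex ante (Theorem~\ref{thm:bads}). This holds in the sense of stochastic dominance, and hence for every attitude to risk. For monotone goods, we obtain the same with EF1 both before and after the waivers (Theorem~\ref{thm:goods}). The algorithm is deterministic. It asks $O(n^4\log^2m)$ value queries and runs in time polynomial in $n$ and $\log m$. The dependence on $n$ is worse than in \cite{aleksandrov}, but the dependence on $m$ is exponentially better.

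For bads, the waivers cannot be avoided. With three agents and four bads, there may be no lottery over complete 1EF allocations that is envy free ex ante. For large $n$, even $n-3\sqrt n$ waivers can be necessary (Theorem~\ref{thm:lower}). If every bad must be carried out, we can instead keep envy at most $\alpha$ and ex-ante envy freeness by having $O(n\log n)$ extra copies carried out (Proposition~\ref{pro:copies}).

Our results have three limits. We bound the number of waived items and not their value. For bads, we do not claim 1EF after the waivers, only envy at most $\alpha$. For goods, we do not know whether any waiver is necessary.

\section{Related work}

The closest results on ex-post envy are those of \cite{aleksandrov,lipton}. Bhaskar et al.\ \cite{bhaskar} show that resolving an arbitrary envy cycle can destroy 1EF, and they obtain 1EF by resolving top-trading cycles only. Leaving a few items unallocated is a common device. It gives envy freeness up to any good (EFX) \cite{chaudhury} and protects prioritized agents from envy \cite{prioritized}. Extra copies of bads are used in \cite{akrami}.

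Aziz et al.\ \cite{azizfreeman} combine ex-ante envy freeness with ex-post EF1 for additive valuations, building on \cite{bogomolnaia}. For additive mixtures of goods and bads, see \cite{azizmixed}. Feldman et al.\ \cite{feldman} obtain ex-ante $\frac12$-envy freeness for subadditive goods, together with EF1 and $\frac12$-EFX. Kavitha et al.\ \cite{kavitha} obtain the same ex-ante factor for monotone goods, together with EFX and an unenvied set of unallocated goods. We remove the factor of two and also cover bads, but we give no EFX guarantee.

Oh et al.\ \cite{oh} initiated the study of the query complexity of EF1. For monotone goods and arbitrary $n$, envy cycle elimination takes $O(nm)$ queries \cite{oh} and can be implemented in $O(nm)$ time \cite{suksompong}. For additive valuations, $O(n^8\log m)$ comparisons suffice for goods or bads \cite{lin}, and $O(n^5\log^2m)$ value queries suffice for goods \cite{dupre}. These algorithms return a single allocation.

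We borrow several ideas. Our bundles grow like the salaries of Crawford and Knoer \cite{crawford}, and the last step is rationed equally among the agents, as in fractional deferred acceptance \cite{alkan,cookson,kesten}. A stationary distribution replaces the choice of an envy cycle, as it does in a different form in \cite{feldman}. Splitting the remaining items into $n$ parts, one of which gets used up, is from \cite{bu}. Searching over prefixes of bundles on a coarse grid appears in \cite{lin}. Our count of grid refinements follows Clarkson's principle \cite{clarkson} that every failed round makes progress on one of a few fixed unknowns.

\section{Preliminaries}

Let $N=\{1,\ldots,n\}$ be the agents and $O=\{o_1,\ldots,o_m\}$ the items, where $n,m\geq2$. Agent $i$ has a valuation $u_i:2^O\to\mathbb R$ with $u_i(\emptyset)=0$. In a problem with \emph{goods}, $S\subseteq S'$ implies $u_i(S)\leq u_i(S')$ for every $i$. In a problem with \emph{bads}, it implies $u_i(S)\geq u_i(S')$ for every $i$. We put $\alpha=\max_{i,S,o}|u_i(S\cup\{o\})-u_i(S)|$.

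An \emph{allocation} $A=(A_1,\ldots,A_n)$ consists of disjoint bundles. It \emph{waives} the items that are in no bundle, and is \emph{complete} if there are none. It is a \emph{reduction} of $\hat A$ if $A_i\subseteq\hat A_i$ for all $i$. Its \emph{maximum envy} is $\max_{i,k}(u_i(A_k)-u_i(A_i))$.

A \emph{value query} returns $u_i(S)$, where $S$ is written as a list of intervals of $o_1,\ldots,o_m$. Our running times include writing down the queries and the output in this form. We use the answers only to compare two values of one agent, which counts as one step.

\subsubsection{Envy freeness proxies} We use two notions for allocations and two for lotteries.

\begin{definition}[EF1 and 1EF]
An allocation $A$ of goods is \emph{EF1} if, whenever $u_i(A_i)<u_i(A_k)$, some $o\in A_k$ has $u_i(A_i)\geq u_i(A_k\setminus\{o\})$. An allocation $A$ of bads is \emph{1EF} if, whenever $u_i(A_i)<u_i(A_k)$, some $o\in A_i$ has $u_i(A_i\setminus\{o\})\geq u_i(A_k)$.
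\end{definition}

The removed item has a non-zero marginal value, as required in \cite{aleksandrov}. As is usual, we ask for no item when there is no envy. Both notions imply maximum envy at most $\alpha$.

\begin{definition}[Ex-ante EF and SD-EF]
A random allocation $A$ is \emph{ex-ante EF} if $\mathbb E[u_i(A_i)]\geq\mathbb E[u_i(A_k)]$ for all $i,k$. It is \emph{SD-EF} if
\[
\Pr[u_i(A_i)\geq t]\geq\Pr[u_i(A_k)\geq t]\qquad\text{for all $i,k\in N$ and $t\in\mathbb R$.}
\]
\end{definition}

This dominance concerns whole bundles, and differs from the item-by-item notion in \cite{azizfreeman}. It implies ex-ante EF for $u_i$ and for every increasing transformation of $u_i$.

\section{Algorithms}

We build the bundles in $n$ \emph{slots}, which the agents share fractionally. Everything in this section applies both to goods and to bads.

\subsection{States and demands}

An \emph{option} is a pair $(j,S)$ of a slot $j\in N$ and a set $S\subseteq O$. Agent $i$ ranks options by decreasing $u_i(S)$. She breaks ties first by size, with larger sets first for goods and smaller sets first for bads. She then breaks ties by slot, in the cyclic order $i,i+1,\ldots,i-1$. We only compare options of one slot when their sets are nested, so this gives a strict order $\succ_i$. Within a slot, every agent prefers larger sets of goods and smaller sets of bads.

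A \emph{state} $\mu$ gives each slot $j$ a probability distribution $\mu_j$ on a chain of nested sets. We view $\mu$ as a measure of total mass $n$ on the options. Agent $i$ \emph{demands} the best unit of this mass, so her demand for option $\omega$ is
\begin{equation}\label{eq:demand}
x_i(\omega)=\min\{1,\mu(\{\omega':\omega'\succeq_i\omega\})\}-\min\{1,\mu(\{\omega':\omega'\succ_i\omega\})\}.
\end{equation}
All agents face the same $\mu$, and their demands do not deplete it. We have $0\leq x_i(\omega)\leq\mu(\omega)$ and $\sum_\omega x_i(\omega)=1$. Also, $x_i(U)=\min\{1,\mu(U)\}$ for each initial segment $U$ of $\succ_i$.

The \emph{load} $d_j(\mu)$ is the total demand of all agents for the options of slot $j$. The loads sum to $n$, and $\mu$ is \emph{balanced} if each of them is 1. For distributions on one chain, we write $\mu_j\leq\nu_j$ if, for every $t$, $\nu_j$ puts at least as much mass as $\mu_j$ on the sets of size at least $t$.

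\begin{lemma}\label{lem:subst}
Let $\mu_j\leq\nu_j$ for all $j$, and let $\mu_k=\nu_k$. Then $d_k(\nu)\leq d_k(\mu)$ for goods, and $d_k(\nu)\geq d_k(\mu)$ for bads.
\end{lemma}

\begin{proof}
Fix an agent $i$ and an option $\omega$ of slot $k$, and let $w$ be the mass that $i$ strictly prefers to $\omega$. Her demand $\min\{1,w+\mu(\omega)\}-\min\{1,w\}$ is non-increasing in $w$, and $\mu(\omega)=\nu(\omega)$. In each slot, the options that she prefers to $\omega$ are the largest ones for goods and the smallest ones for bads. So passing from $\mu$ to $\nu$ weakly increases $w$ for goods and weakly decreases it for bads.\qed
\end{proof}

Suppose now that slot $j$ has a chain $C_j(0)\subset\cdots\subset C_j(L)$, in which each step adds one item. A \emph{grid} for the slot is a set $G_j\subseteq\{0,\ldots,L\}$ that contains $0$ and $L$. It is \emph{full} if it contains every level. Consecutive points $a<b$ of $G_j$ form a \emph{gap} $[a,b)$, which is \emph{long} if $b-a>1$.

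Given the grids, a vector of \emph{positions} $p\in[0,L]^n$ describes a state. If $p_j$ lies in the gap $[a,b)$, then slot $j$ is \emph{open}, and $\mu_j$ puts mass $q_j=(p_j-a)/(b-a)$ on $C_j(b)$ and mass $1-q_j$ on $C_j(a)$. If $p_j=L$, then all the mass is on $C_j(L)$. On a fixed grid, $\mu_j$ increases with $p_j$.

At most $2n$ options occur in this description. A \emph{test} consists of an agent $i$ and a non-empty initial segment $U$ of $\succ_i$ on these options. There are at most $2n^2$ tests.

\begin{lemma}\label{lem:local}
Fix $p$, and let $W$ be the set of open slots.
\begin{enumerate}
\item There is an integer matrix $J$, with rows $N$, columns $W$ and entries in $[-2n,2n]$, such that raising $(q_j)_{j\in W}$ by $h\geq0$ changes the loads by $Jh$. This holds as long as no $q_j$ exceeds 1 and no test mass $\mu(U)$ passes from one side of 1 strictly to the other.
\item Let $\emptyset\neq T\subseteq W$. Suppose that all small enough raises of the slots in $T$ leave the loads outside $T$ unchanged. Then $Jz=0$ for some non-zero $z\geq0$ supported on $T$.
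\end{enumerate}
\end{lemma}

\begin{proof}
Each slot contributes to $\mu(U)$ either a constant, or $q_j$ for goods, or $1-q_j$ for bads. Hence $\mu(U)$ is affine in $h$, and its coefficients lie in $\{0,1\}$ for goods and in $\{0,-1\}$ for bads. In particular, if $\mu(U)=1$ at $p$, it can leave this value in only one direction. So $\min\{1,\mu(U)\}$ is affine on the stated range. By \eqref{eq:demand}, each demand is affine there with coefficients in $\{-1,0,1\}$. A load is a sum of at most $2n$ demands, which proves the first part.

For the second part, the columns of $J$ in $T$ vanish in the rows outside $T$. As the loads sum to $n$, the block $J_T$ on the rows and columns in $T$ has zero column sums. By Lemma~\ref{lem:subst}, its off-diagonal entries are non-positive for goods and non-negative for bads. So, for small $\varepsilon>0$, one of $I-\varepsilon J_T$ and $I+\varepsilon J_T$ is column-stochastic. A stationary distribution of this matrix, extended by zeros, is the required $z$.\qed
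\end{proof}

A \emph{direction} at $p$ is a non-zero $z\geq0$ on the open slots with $Jz=0$. We call $p$ \emph{terminal} if it is balanced and has no direction.

\subsection{Three algorithms}

Each of the following algorithms calls the one before it.

\begin{itemize}
\item \emph{Sweep algorithm}: it receives chains, grids and a balanced $p$. While there is a direction, it makes a \emph{move}. That is, it raises $q$ along a direction until some $q_j$ reaches 1 or some test mass that was different from 1 reaches 1. A slot with $q_j=1$ enters its next gap with $q_j=0$, or stops at $L$.

\item \emph{Refine algorithm}: it receives chains and a vector $p^0\in[0,1)^n$ that is balanced on the full grids. It starts with $G_j=\{0,1,L\}$ and works in \emph{rounds}. In each round, it runs \emph{Sweep} from $p^0$. If no resulting position lies in a long gap, it returns these positions. Otherwise, for each slot whose position lies in a long gap $[a,b)$, it adds $\lfloor(a+b)/2\rfloor$ to the grid.

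\item \emph{Waiver algorithm}: for each slot $j$, it keeps a \emph{base} $B_j$, a number $q_j\in[0,1)$ and, if $q_j>0$, an item $e_j$ called the \emph{mark}. The state puts mass $1-q_j$ on $B_j$ and mass $q_j$ on $B_j\cup\{e_j\}$. The bases are disjoint, and the marks are distinct members of the set $R$ of items in no base. At first, $B_j=\emptyset$ and $q_j=0$. While $|R|\geq n$, it performs the following \emph{phase}.
\begin{enumerate}
\item Put $L=\lfloor|R|/n\rfloor$. Give the slots disjoint sequences of $L$ items of $R$. The sequence of a marked slot begins with its mark, and all other places are filled with consecutive unmarked items of $R$. Let $C_j(t)$ be $B_j$ together with the first $t$ items of sequence $j$.
\item Run \emph{Refine} from $p^0=q$, obtaining $y$.
\item Put $B_j=C_j(\lfloor y_j\rfloor)$ and $q_j=y_j-\lfloor y_j\rfloor$. If $q_j>0$, mark the next item of sequence $j$. Update $R$.
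\end{enumerate}
Once $|R|<n$, the unmarked items of $R$ become the marks of distinct unmarked slots, which keep $q_j=0$. Finally, $X_j$ is $B_j$ together with its mark, if any.
\end{itemize}

\subsection{Analysis}

We first check that \emph{Sweep} pushes some slot to the end of its chain.

\begin{lemma}\label{lem:sweep}
After $O(n^2\sum_j|G_j|)$ moves, \emph{Sweep} stops at a terminal vector in which some position equals $L$. The directions can be found in time polynomial in $n$, in such a way that each move multiplies a common denominator of the $q_j$ by an integer of $\mathrm{poly}(n)$ bits.
\end{lemma}

\begin{proof}
Moves preserve balance by Lemma~\ref{lem:local}(1), and entering the next gap does not change the state. While the gaps stay the same, every test mass moves monotonically, so it ends at most one move. Hence some slot leaves its gap within $2n^2+1$ moves, and this gives the bound. If all slots are open, then Lemma~\ref{lem:local}(2) with $T=N$ gives a direction. So some final position is $L$.

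To find a direction, compute a vertex of $\{z\geq0:Jz=0,\ \sum_jz_j=1\}$ by linear programming and scale it to integers. These have $\mathrm{poly}(n)$ bits by Cramer's rule. The length of the move is $(1-q_j)/z_j$, or $|1-\mu(U)|$ divided by a sum of entries of $z$. This proves the claim on denominators.\qed
\end{proof}

The outcome of \emph{Sweep} on coarse grids need not be close to its outcome on the full grids. However, it locates at least one unresolved slot correctly.

\begin{lemma}\label{lem:hit}
Let $p$ be terminal on the full grids, and let $y$ be terminal on some grids for the same chains. If some $y_j$ lies in a long gap, then there is a slot $k$ such that $y_k$ and $p_k$ lie in the same long gap of $G_k$.
\end{lemma}

\begin{proof}
Suppose not, and let $\mu$ and $\nu$ be the states of $p$ and $y$. Then $p\neq y$. We claim that the following hold for each slot $j$.
\begin{itemize}
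\item If $p_j=y_j$, then $\mu_j=\nu_j$.
\item If $p_j<y_j$, then $\mu_j\leq\nu_j$, and this remains true if $p_j$ is raised slightly.
\item If $y_j<p_j$, then $\nu_j\leq\mu_j$, and this remains true if $y_j$ is raised slightly.
\end{itemize}
If $y_j$ is not in a long gap, the two grids give the same distribution at $y_j$ and just above it. The claims then follow from monotonicity on the full grid. If $y_j$ is in a long gap $[a,b)$, then $p_j<a$ or $p_j\geq b$ by assumption. The point mass on $C_j(a)$ or $C_j(b)$, respectively, then lies between the two distributions, also after the slight raise.

From here on we use only these claims and the fact that both vectors are terminal. By symmetry, assume that $T=\{j:p_j<y_j\}$ is non-empty. Let $\sigma$ agree with $\nu$ on $T$ and with $\mu$ outside $T$. Then $\mu_j\leq\sigma_j$ and $\nu_j\leq\sigma_j$ for all $j$, and in every slot $\sigma$ agrees with one of these two balanced states. By Lemma~\ref{lem:subst}, all loads of $\sigma$ are at most 1 for goods, and all are at least 1 for bads. They sum to $n$, so $\sigma$ is balanced.

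Now raise the positions $p_j$ with $j\in T$ slightly, and call the result $\mu'$. We have $\mu_j\leq\mu'_j\leq\sigma_j$ for all $j$, with equality outside $T$. For $k\notin T$, Lemma~\ref{lem:subst} puts $d_k(\mu')$ between $d_k(\mu)=1$ and $d_k(\sigma)=1$. The slots in $T$ are open at $p$, so Lemma~\ref{lem:local}(2) gives a direction at $p$. This is a contradiction.\qed
\end{proof}

\begin{lemma}\label{lem:refine}
\emph{Refine} stops within $n\lceil\log_2L\rceil+1$ rounds. It returns a vector that is balanced on the full grids and has some position equal to $L$.
\end{lemma}

\begin{proof}
Every grid contains $0$ and $1$, so $p^0$ describes the same balanced state in every round. For the analysis only, fix a vector $p$ that is terminal on the full grids. One exists by Lemma~\ref{lem:sweep}. By Lemma~\ref{lem:hit}, each round but the last bisects the gap that contains $p_k$, for some $k$. For a given $k$, this happens at most $\lceil\log_2L\rceil$ times. No returned position lies in a long gap, so the returned vector describes the same state on the full grids. Lemma~\ref{lem:sweep} gives the rest.\qed
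\end{proof}

We can now turn the final state into a lottery.

\begin{theorem}\label{thm:core}
With monotone or anti-monotone valuations, we can deterministically compute a partition $(X_1,\ldots,X_n)$ of $O$, sets $B_j\subseteq X_j$ and a lottery with at most $2n^2$ outcomes such that:
\begin{enumerate}
\item[(a)] $|X_j\setminus B_j|\leq1$ for all $j$, and $\sum_j|X_j\setminus B_j|\leq n-1$;
\item[(b)] each outcome consists of a permutation $\pi$ of $N$ and an allocation $A$ with $A_i\in\{B_{\pi(i)},X_{\pi(i)}\}$ for all $i$;
\item[(c)] in each outcome, $u_i(A_i)\geq\min\{u_i(B_j),u_i(X_j)\}$ for all $i$ and $j$;
\item[(d)] the random allocation $A$ is SD-EF.
\end{enumerate}
This takes $O(n^4\log^2m)$ value queries and time polynomial in $n$ and $\log m$.
\end{theorem}

\begin{proof}
Run the \emph{Waiver algorithm}. Its first state is balanced, because the tie-breaking makes agent $i$ demand only $(i,\emptyset)$. The orders $\succ_i$ do not depend on the chains, so each phase starts from the state in which the previous one ended. By Lemma~\ref{lem:refine}, each phase ends in a balanced state and removes at least $L\geq|R|/(2n)$ items from $R$. Hence there are $O(n\log m)$ phases. At the end, the marks are exactly the items of $R$, and $|R|<n$. This gives (a).

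Let $\mu$ be the final state. Form a bipartite multigraph on the agents and the slots, with an edge of weight $x_i(\omega)$ between $i$ and $j$ for each option $\omega$ of slot $j$ with $x_i(\omega)>0$. It has at most $2n^2$ edges, and every vertex has total weight 1. By Hall's theorem, it has a perfect matching. Subtract the largest possible multiple of this matching and repeat. All vertices keep equal total weight, and each step deletes an edge. We obtain a lottery over at most $2n^2$ perfect matchings, in which agent $i$ receives option $\omega$ with probability $x_i(\omega)$. This gives (b).

For (c), let $\omega$ be the option in the support of $\mu_j$ that agent $i$ ranks last. The options that she weakly prefers to $\omega$ have mass at least 1. By \eqref{eq:demand}, she demands nothing that she ranks below $\omega$. The set in $\omega$ is $B_j$ or $X_j$, so (c) follows.

For (d), fix $i$, $k$ and $t$. The options $(j,S)$ with $u_i(S)\geq t$ form an initial segment $U$ of $\succ_i$. Hence
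\[
\Pr[u_i(A_k)\geq t]=x_k(U)\leq\min\{1,\mu(U)\}=x_i(U)=\Pr[u_i(A_i)\geq t].
\]

It remains to count the work. A phase has $O(n\log m)$ rounds, and each round adds at most $n$ grid points. We ask every agent once for the value of the set at each grid point. This makes $O(n^3\log m)$ queries per phase and $O(n^4\log^2m)$ in total. Each phase cuts the line of items in $O(n)$ new places, so every set that we use is a union of $O(n^2\log m)$ intervals. By Lemma~\ref{lem:sweep}, the total number of moves, and hence the length of all numbers, is polynomial in $n$ and $\log m$.\qed
\end{proof}

\section{Fair division with goods}

In each outcome of Theorem~\ref{thm:core}, let $\hat A$ be the complete allocation with $\hat A_i=X_{\pi(i)}$. Then $A$ is a reduction of $\hat A$. For goods, both allocations are almost envy free.

\begin{theorem}\label{thm:goods}
With monotone valuations, there is a lottery over pairs $(\hat A,A)$ such that $\hat A$ is complete, $A$ is a reduction of $\hat A$ that waives at most $n-1$ goods and at most one from each bundle, both $\hat A$ and $A$ are always EF1, and $A$ is SD-EF. It can be computed deterministically with $O(n^4\log^2m)$ value queries, in time polynomial in $n$ and $\log m$.
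\end{theorem}

\begin{proof}
Only EF1 remains to be shown. By monotonicity and Theorem~\ref{thm:core}(c), we have $u_i(\hat A_i)\geq u_i(A_i)\geq u_i(B_{\pi(k)})$ for all $i$ and $k$. Each of $\hat A_k$ and $A_k$ consists of $B_{\pi(k)}$ and at most one further good.\qed
\end{proof}

Any one outcome contains a complete EF1 allocation. For $m\geq n^2$, a deterministic algorithm needs $\Omega(n\log m)$ value queries to find such an allocation \cite{oh}. So, for fixed $n$, our number of queries is within a factor $O(\log m)$ of the optimum.

\section{Fair division with bads}

We define $\hat A$ as for goods. We first give the positive results and then ask how many waivers are needed.

\subsection{1EF and ex-ante envy freeness}

The next theorem is our main result. Already its first part gives the guarantee of \cite[Theorem 5]{aleksandrov}.

\begin{theorem}\label{thm:bads}
With anti-monotone valuations, there is a lottery over pairs $(\hat A,A)$ such that:
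\begin{enumerate}
\item $\hat A$ is always complete and 1EF, and so has maximum envy at most $\alpha$;
\item $A$ is always a reduction of $\hat A$ that waives at most $n-1$ bads and at most one from each bundle, and $A$ has maximum envy at most $\alpha$;
\item $A$ is SD-EF, and hence ex-ante EF.
\end{enumerate}
It can be computed deterministically with $O(n^4\log^2m)$ value queries, in time polynomial in $n$ and $\log m$.
\end{theorem}

\begin{proof}
By anti-monotonicity and Theorem~\ref{thm:core}(c), for all $i$ and $k$,
\[
u_i(B_{\pi(i)})\geq u_i(A_i)\geq u_i(\hat A_k)\geq u_i(A_k)-\alpha .
\]
The last step holds because $\hat A_k$ is $A_k$ with at most one further bad. As $B_{\pi(i)}$ is $\hat A_i$ with at most one bad removed, $\hat A$ is 1EF. The same chain of inequalities bounds the envy in $A$. Everything else is part of Theorem~\ref{thm:core}.\qed
\end{proof}

The middle inequality says that no agent would rather have the full bundle of another agent than what she actually receives. Thus there is no envy even ex post, as long as each agent is told only about her own waiver.

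Some bads cannot be waived but can be carried out twice. We then allow bundles to overlap, and define envy as before. Let $H_r=1+\frac12+\cdots+\frac1r$. We prove the following in the appendix.

\begin{proposition}\label{pro:copies}
With anti-monotone valuations, there is an SD-EF lottery over tuples $(A_1,\ldots,A_n)$ of possibly overlapping bundles such that, in each outcome, $\bigcup_iA_i=O$, $\sum_i|A_i|\leq m+(n-1)H_{n-1}$, and the maximum envy is at most $\alpha$. It can be computed within the bounds of Theorem~\ref{thm:bads}.
\end{proposition}

\subsection{The number of waived bads}

With additive valuations, ex-ante EF and ex-post 1EF can be had without waivers \cite{azizfreeman}. Without additivity, almost $n$ waivers may be needed. This is so whether we ask for 1EF before or after the waivers, and even if we ask only for ex-ante EF instead of SD-EF.

\begin{theorem}\label{thm:lower}
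There are integers $r_n\geq1$, with $r_n\geq n-3\sqrt n$ for all large $n$, such that for each $n\geq3$ some problem with $n$ agents, bads and submodular costs $-u_i$ has the following property. If a lottery is ex-ante EF, and each of its outcomes is 1EF or a reduction of a complete 1EF allocation, then some outcome waives at least $r_n$ bads.
\end{theorem}

\begin{proof}
Let $2\leq s\leq n$, $r=n-s+1$ and $m=n+r$. Suppose that there are sets $D_1,\ldots,D_n\subseteq O$ of size at most $s$ such that every pair of bads lies in some $D_i$. We prove the property for $r_n=r$, and construct the sets afterwards. Put
\[
h_i(S)=\begin{cases}1&\text{if $|S|=1$ and $S\subseteq D_i$,}\\ n^2&\text{if $|S|=2$ and $S\not\subseteq D_i$,}\\ 0&\text{otherwise,}\end{cases}
\]
and let $c_i(S)=-u_i(S)=K(1-2^{-|S|})+h_i(S)$. The first term is strictly increasing and strictly concave in $|S|$. So, for large enough $K$, each $c_i$ is submodular and every set costs strictly more than every set of smaller size.

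Consider a 1EF allocation of $n+t$ bads, where $1\leq t\leq r\leq n-1$. Its bundle sizes differ by at most one, so it has $t$ pairs and $n-t\geq s-1$ singletons. Suppose that agent $k$ holds a pair inside $D_k$. At most $s-2$ of the singletons lie in $D_k$, so some singleton lies outside $D_k$. This singleton costs her less than either of her own bads, which contradicts 1EF. Hence the holder $k$ of a pair $S$ always has $h_k(S)=n^2$.

Now let $A$ waive fewer than $r$ bads, and let it be 1EF or a reduction of a complete 1EF allocation. In both cases, every bundle has size at most two, some bundle is a pair, and $h_k(A_k)=n^2$ whenever $A_k$ is a pair. The total envy in $A$ is
\[
\sum_{i,k}\bigl(c_i(A_i)-c_i(A_k)\bigr)=\sum_k\sum_i\bigl(c_k(A_k)-c_i(A_k)\bigr)=\sum_k\sum_i\bigl(h_k(A_k)-h_i(A_k)\bigr).
\]
If $A_k$ is a pair, then no term of the inner sum is negative, and an agent $i$ with $A_k\subseteq D_i$ contributes $n^2$. If $A_k$ is a singleton, the inner sum is at least $-(n-1)$. If $A_k$ is empty, it is zero. So the total envy is at least $n^2-(n-1)^2>0$. In an ex-ante EF lottery, the expected total envy is at most zero. Hence some outcome waives at least $r$ bads.

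It remains to choose the sets. For any $n\geq3$, we can take $s=n$, $m=n+1$ and $D_i=O\setminus\{o_i\}$, which gives $r=1$. For large $n$, put $g=\lfloor\sqrt{2n}\rfloor$ and $s=2\lceil2n/g\rceil$. Then $s=(2\sqrt2+o(1))\sqrt n\leq3\sqrt n\leq n$. Split the $m<2n$ bads into $g$ groups of size at most $s/2$. Use the $\binom g2\leq n$ unions of two groups as sets $D_i$, and let the remaining $D_i$ be empty. This gives $r\geq n-3\sqrt n$.\qed
\end{proof}

\begin{corollary}
Even with three agents, four bads and submodular costs, there are problems in which no lottery over complete 1EF allocations is ex-ante EF.
\end{corollary}

\section{Conclusions}

With arbitrary monotone or anti-monotone valuations, the envy bound $\alpha$ is compatible with exact ex-ante envy freeness once at most $n-1$ items may be waived. The lottery starts from a complete EF1 or 1EF allocation, and computing it takes time polynomial in $n$ and $\log m$. For bads, lotteries of this kind can need $n-O(\sqrt n)$ waivers.

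Three questions remain. For goods, is there always an ex-ante EF lottery over complete EF1 allocations? For bads, can the allocation stay 1EF after a number of waivers that depends only on $n$? Finally, if we ask only for envy at most $\alpha$ ex post, can we do without both waivers and copies?

\section{Appendix: propositions}

\begin{proof}[of Proposition~\ref{pro:copies}]
Start from the final state of the \emph{Waiver algorithm}. The set $R$ has $r\leq n-1$ bads, and each is the mark of one slot. Lemmas~\ref{lem:subst}--\ref{lem:sweep} do not need different slots to hold disjoint sets. While $R\neq\emptyset$, we do the following.
\begin{enumerate}
\item Give each unmarked slot in turn a mark, with $q_j=0$. Choose a bad of $R$ that is currently the mark of the fewest slots.
\item Run \emph{Sweep} with $L=1$ on the chains $B_j\subset B_j\cup\{e_j\}$.
\item Each slot that reaches position 1 adds its mark to its base, becomes unmarked and resets $q_j$ to 0. All other slots keep their marks. Remove from $R$ the bads that are now in a base.
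\end{enumerate}
The state stays balanced. By Lemma~\ref{lem:sweep}, each iteration adds at least one mark to a base.

A slot that is marked with a bad $o$ keeps this mark for as long as $o\in R$, and $o$ is never handed out after it leaves $R$. So each bad is handed out at most $n$ times, and the process stops. Now list the $r$ bads in the order in which they leave $R$, and let $o$ be the $s$th from the end. Whenever $o$ is handed out in the first step, we have $|R|\geq s$ and at most $n-1$ marked slots. At that moment, $o$ is the mark of at most $(n-1)/s$ other slots. Hence $o$ becomes the mark of at most $1+(n-1)/s$ slots in total, counting its initial slot.

At the end, the bases cover $O$, and the bases and marks together contain at most $m+(n-1)H_{n-1}$ copies of bads. We form the lottery as in Theorem~\ref{thm:core}. Parts (c) and (d) hold with the same proofs, and (c) bounds the envy by $\alpha$ as in Theorem~\ref{thm:bads}. There are $O(n\log n)$ iterations. Each takes $O(n^2)$ queries and time polynomial in $n$ and $\log m$.\qed
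\end{proof}

\end{document}
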